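\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}

\title{\bf Worst-Case Noise Attenuation and Exact Decay Thresholds for Bounded Jacobian Discrete-Time Systems via Interval Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies output feedback control of noisy discrete-time (DT) systems whose state and observation maps are known and have globally bounded Jacobians. Performance is the peak noise attenuation level at a prescribed decay rate, in the worst case over all reference trajectories and all plants, time-varying ones included, that obey given Jacobian bounds. We derive a lower bound $\gamma(\theta)$ on the level of any causal controller at rate $\theta$. We then construct an interval observer-based controller with level $4\gamma(\theta)/(1-\theta/\rho)$ at any slower rate $\rho\in(\theta,1]$. The factor depends on neither the dimension nor the size of the nonlinearities. It follows that the threshold for achievable rates is exactly the larger of a control radius and an estimation radius. The control update is an explicit derivative-free iteration. The observer solves nonconvex problems of fixed size, and any interval observer can replace it if only input-to-state stability is required.
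\end{abstract}

\section{Introduction}

When only bounds on the noise are known, interval observers enclose the state between two computable signals, and a controller can act on that enclosure \cite{efimov,hinf}. Such designs usually rest on sufficient matrix inequalities. An infeasible inequality does not show that stabilization is impossible, and a feasible one does not show how far the certified performance is from the best possible.

For bounded Jacobian DT systems with nonlinear observations and noise, the work in \cite[Theorem 1]{source} fixes an interval observer and minimizes a noise attenuation level over static gains by a semidefinite program (SDP). The work in \cite{dynamic} extends this to dynamic controllers, and \cite{mpc} uses interval observers in predictive control. The levels in \cite{source,dynamic} are optimal only within the respective SDPs, which moreover require small nonlinearities (Remark \ref{rem:sdp}). Contraction and linear parameter-varying methods give other sufficient conditions and separation principles \cite{ccm,lpv,gokhale}. The work in \cite{aspeel} uses the known error of a model approximation as preview information, and \cite{westenbroek} proves stability of first-order receding horizon control under a matching condition.

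In linear settings, exact results are available. Set-valued observers yield a separation structure for optimal disturbance rejection \cite{shamma}, and there are necessary and sufficient conditions for switched systems, including those whose future modes are known \cite{lee,essick}. For the nonlinear class of \cite{source}, we know of no design whose noise attenuation has been compared with that of arbitrary causal output feedback.

\emph{Contributions.} We give such a comparison for known plants with global Jacobian bounds and unconstrained inputs.
\begin{enumerate}[(i)]
\item Our level at rate $\rho$ is at most $4/(1-\theta/\rho)$ times the best level of any causal controller at a faster rate $\theta$ (Theorem \ref{thm:main}). If the process noise covers the unit box in the state space, a suitable $\theta$ also gives at most $32$ times the square of the best level at the same rate (Corollary \ref{cor:same}).
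\item A rate is achievable above $\max\{\varrho_c,\varrho_o\}$ and impossible below it. The radius $\varrho_c$ does not involve the sensors, and $\varrho_o$ does not involve the actuators.
\item Given any interval observer, such as the one assumed in \cite{source}, the condition $\varrho_c<1$ suffices for input-to-state stability (ISS). With a measured state, the same control law attains the best fading-sum estimate up to a factor arbitrarily close to one (Theorem \ref{thm:given}).
\end{enumerate}
All lower bounds are worst-case over the class defined by the Jacobian bounds, which is all that the SDP of \cite{source} uses about the nonlinearities. They do not rule out doing better for one fixed plant at one equilibrium.

Several ingredients come from elsewhere. Deducing nonlinear controllability from a family of linear time-varying systems is classical \cite{davison}. Our observer is a finite-window set-membership estimator with the familiar factor two \cite{milanese,kohler}. The controller superposes one correction per disturbance, as in system level synthesis \cite{ho}, uses multiple shooting \cite{bock}, and descends along minimum-norm elements, as in \cite{goldstein}. The constant $\gamma$ plays the role of the coupling condition of $\mathcal H_\infty$ theory \cite{dgkf}.

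\section{Preliminaries}

\emph{Notation.} $\|\cdot\|$ is the Euclidean norm or the norm it induces, and $\BB$ is the unit ball of $\|\cdot\|_\infty$ in the appropriate dimension. Absolute values and inequalities are entrywise, and $(x,u)$ is a stacked vector. For vectors $a$ and $b\ge0$, $\mathrm{soft}(a,b)$ has entries $\mathrm{sgn}(a_i)\max\{|a_i|-b_i,0\}$. It is the point of the box $[a-b,a+b]$ nearest to the origin.

\begin{defn}[Interval Matrix]
For $\Delta\ge0$, let $\langle P,\Delta\rangle\triangleq\{J:|J-P|\le\Delta\}$. Transposes and products with vectors are taken member by member.
\end{defn}

\begin{prop}[Oettli--Prager \cite{oettli}]\label{prop:op}
$\langle P,\Delta\rangle e=\{r:|r-Pe|\le\Delta|e|\}$.
\end{prop}

\begin{defn}[Hidden Radius]\label{def:radius}
Let $\mathcal J,\mathcal H$ be interval matrices, with $\mathcal J$ square. A sequence $e_0,\dots,e_T$ is \emph{hidden} if $e_{t+1}\in\mathcal Je_t$ and $0\in\mathcal He_t$ for all $t<T$. Let $\alpha_T$ be the maximum of $\|e_T\|_\infty$ over hidden sequences with $\|e_0\|_\infty\le1$. Since $\alpha_{T+T'}\le\alpha_T\alpha_{T'}$, we may define
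\[
\varrho(\mathcal J,\mathcal H)\triangleq\lim_{T\to\infty}\alpha_T^{1/T}=\inf_{T\ge1}\alpha_T^{1/T}.
\]
\end{defn}

For single matrices, this is the spectral radius of the unobservable part. The next result is a standard compactness argument.

\begin{prop}\label{prop:robust}
If $\rho>\varrho(\mathcal J,\mathcal H)$, there is a constant $L$ such that, for all $T$, all vectors $e_0,\dots,e_T$ and all $J_t\in\mathcal J$, $H_t\in\mathcal H$,
\[
\|e_T\|\le L\Big(\rho^T\|e_0\|+\sum_{t<T}\rho^{T-1-t}d_t\Big),\qquad d_t\triangleq\|(e_{t+1}-J_te_t,\ H_te_t)\|.
\]
\end{prop}
\begin{proof}
Fix $T_0$ with $\alpha_{T_0}<\rho^{T_0}$. We claim that for some $L_0$,
\begin{equation}\label{eq:block}
\|e_{T_0}\|_\infty\le\rho^{T_0}\|e_0\|_\infty+L_0\sum_{t<T_0}d_t .
\end{equation}
Otherwise, take a counterexample for each $L_0=1,2,\dots$, scaled so that $\max_t\|e_t\|_\infty=1$. Then $\sum_td_t\le1/L_0$. A subsequence converges to a nonzero hidden sequence with $\|e_{T_0}\|_\infty\ge\rho^{T_0}\|e_0\|_\infty$. A nonzero hidden sequence has $e_0\ne0$, so this contradicts the choice of $T_0$. Now iterate \eqref{eq:block} over consecutive blocks, and use $\|e_{t+1}\|\le\|J_t\|\|e_t\|+d_t$ on the fewer than $T_0$ remaining steps.
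\end{proof}

\section{Problem Formulation}

\noindent\textbf{\emph{System Assumptions.}} The plant is
\begin{equation}\label{eq:system}
\mathcal G:\quad x_{k+1}=f_k(x_k)+Bu_k+Ww_k,\qquad y_k=g_k(x_k)+Du_k+Vv_k,
\end{equation}
with state $x_k\in\R^n$, input $u_k\in\R^m$, output $y_k\in\R^l$ and noise $w_k,v_k$. The matrices $B,D,W,V$ and the interval matrices $\cA=\langle A,\Delta_f\rangle$, $\cC=\langle C,\Delta_g\rangle$ are fixed throughout.

\begin{assumption}\label{ass:jac}
The maps $f_k,g_k$ are known in advance, and for all $k$ and all $x,x'\in\R^n$,
\[
f_k(x)-f_k(x')\in\cA(x-x'),\qquad g_k(x)-g_k(x')\in\cC(x-x').
\]
\end{assumption}

We call the set of such plants \emph{the class}. By the mean value theorem applied to each row, it contains the differentiable time-invariant plants of \cite{source} whose Jacobians lie in $\cA$ and $\cC$ on $\R^n$. We fix $\ell\ge1$ with $\|[J\ \ B]\|\le\ell$ for all $J\in\cA$.

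A \emph{reference} is a known sequence with $x^r_{k+1}=f_k(x^r_k)+Bu^r_k$, and we write $\zeta_k\triangleq(x_k-x^r_k,\,u_k-u^r_k)$. A constant reference gives stabilization of an equilibrium. For $\rho\in(0,1]$, a \emph{$\rho$-envelope} is a positive sequence with $\delta_{k+1}\ge\rho\delta_k$.

\begin{assumption}\label{ass:noise}
For a known $\rho$-envelope, $x_0-x^r_0\in\delta_0\BB$, $w_k\in\delta_k\BB$ and $v_k\in\delta_k\BB$.
\end{assumption}

The widths of the noise boxes are absorbed into $W$ and $V$. A controller is \emph{causal} if $u_k$ is a function of $y_0,\dots,y_{k-1}$. It attains \emph{level $\mu$ at rate $\rho$} if
\begin{equation}\label{eq:level}
\|\zeta_k\|\le\mu\delta_k,\qquad\forall k\ge0,
\end{equation}
for all initial states and noise allowed by Assumption \ref{ass:noise}. A constant envelope gives a peak bound of the kind sought in \cite{source}. For $\rho<1$, the envelope $\delta_k=\max\{\rho^k\eta_0,\eta\}$ gives exponential ISS with respect to an initial bound $\eta_0$ and a noise bound $\eta$.

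Let $\mu^*(\rho)\in[0,\infty]$ be the infimum of those $\mu$ such that, for every plant in the class, every reference and every $\rho$-envelope, some causal controller satisfies \eqref{eq:level}. That controller may depend on all three, and may use unlimited memory and computation.

\begin{problem}
Under Assumptions \ref{ass:jac} and \ref{ass:noise}, find the rates at which $\mu^*$ is finite, and synthesize an interval observer-based controller whose level is bounded in terms of $\mu^*$.
\end{problem}

\section{Proposed Control Design}

We first recall the notion of an interval observer, and then define the quantities that govern the design.

\begin{defn}[Framers and Interval Observer, cf.\ \cite{source}]
Signals $\underline x_k,\overline x_k$ computed from past inputs and outputs are \emph{framers} if $\underline x_k\le x_k\le\overline x_k$ for every input and all admissible initial states and noise. They form an \emph{interval observer} if, uniformly in the input, $\varepsilon_k\triangleq\overline x_k-\underline x_k$ is ISS with respect to the noise bounds.
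\end{defn}

A \emph{costate} is a finitely supported sequence $\lambda=(\lambda_j)_{j\ge0}$ in $\R^n$. To it we associate
\begin{equation}\label{eq:s}
s_j\triangleq\big(\mathrm{soft}(\lambda_j-A^\top\lambda_{j+1},\,\Delta_f^\top|\lambda_{j+1}|),\ -B^\top\lambda_{j+1}\big),\qquad
\sigma_\rho(\lambda)\triangleq\sum_{j\ge0}\rho^j\|s_j\|.
\end{equation}
By Proposition \ref{prop:op}, $s_j$ is the minimum-norm point of the convex set $\{(\lambda_j-J^\top\lambda_{j+1},-B^\top\lambda_{j+1}):J\in\cA\}$. Therefore
\begin{equation}\label{eq:proj}
(\lambda_j-J^\top\lambda_{j+1},\,-B^\top\lambda_{j+1})^\top s_j\ge\|s_j\|^2,\qquad\forall J\in\cA .
\end{equation}
We call matrices $J_j\in\cA$ that attain the points $s_j$ \emph{minimizers} for $\lambda$. If $x_{j+1}=J_jx_j+Bu_j+d_j$ with such matrices, telescoping gives
\begin{equation}\label{eq:pair}
\sum_{j\ge0}s_j^\top(x_j,u_j)=\lambda_0^\top x_0+\sum_{j\ge0}\lambda_{j+1}^\top d_j .
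\end{equation}

\begin{defn}[Steering Cost]
$\Phi_\rho(e)\triangleq\sup\{\lambda_0^\top e:\sigma_\rho(\lambda)\le1\}$ and $\Gamma(\rho)\triangleq\sup_{\|e\|\le1}\Phi_\rho(e)$.
\end{defn}

The function $\sigma_\rho$ is absolutely homogeneous. It is positive for $\lambda\neq0$, because $s_j=(\lambda_j,0)$ at the last nonzero term. Hence, when $\Gamma(\rho)<\infty$, $\Phi_\rho$ is a norm and
\begin{equation}\label{eq:basic}
\|e\|\le\Phi_\rho(e)\le\Gamma(\rho)\|e\|,\qquad|\lambda_0^\top e|\le\Phi_\rho(e)\sigma_\rho(\lambda),\qquad\|\lambda_j\|\le\Gamma(\rho)\sum_{i\ge j}\rho^{i-j}\|s_i\|.
\end{equation}
The first inequality uses costates with one term, and the last uses shifted costates.

\begin{defn}[Blind Set and Coupling Constant]\label{def:blind}
A sequence $e_0,\dots,e_T$ with $T\ge0$ is \emph{$\rho$-blind} if $e_0\in\BB$ and
\[
e_{t+1}\in\cA e_t+\rho^tW\BB\quad(t<T),\qquad0\in\cC e_t+\rho^tV\BB\quad(t<T-1).
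\]
The blind set $\cE_\rho$ consists of the points $\rho^{-T}e_T$ of all such sequences, and $\gamma(\rho)\triangleq\sup_{e\in\cE_\rho}\Phi_\rho(e)$.
\end{defn}

Thus $\gamma(\rho)$ is the cost of removing the worst deviation that can build up before any controller can react to it. Define the control and estimation radii by
\[
\varrho_c\triangleq\varrho(\cA^\top,\{B^\top\}),\qquad\varrho_o\triangleq\varrho(\cA,\cC),\qquad\varrho_*\triangleq\max\{\varrho_c,\varrho_o\}.
\]

\begin{prop}\label{prop:finite}
We have $1\le\Gamma(\rho)\le\gamma(\rho)$, and $\Gamma(\rho)<\infty$ if $\rho>\varrho_c$. Moreover, $\gamma(\rho)$ is finite if $\rho>\varrho_*$ and infinite if $\rho<\varrho_*$.
\end{prop}
\begin{proof}
The first claim follows from $\Phi_\rho\ge\|\cdot\|$ and $\BB\subseteq\cE_\rho$. Let $\rho>\varrho_c$, and let $\lambda_j=0$ for $j\ge T$. Proposition \ref{prop:robust}, applied to $e_t=\lambda_{T-t}$ and the transposed minimizers, gives $\|\lambda_0\|\le L\sigma_\rho(\lambda)$. So $\Gamma(\rho)\le L$.

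If also $\rho>\varrho_o$, apply Proposition \ref{prop:robust} at a rate in $(\varrho_o,\rho)$ to a $\rho$-blind sequence. Here $d_t=O(\rho^t)$ for $t<T-1$, so $\|e_{T-1}\|=O(\rho^T)$ and then $\|e_T\|=O(\rho^T)$, with uniform constants. Thus $\cE_\rho$ is bounded and $\gamma(\rho)<\infty$.

Conversely, let $\gamma(\rho)<\infty$. A hidden sequence of $(\cA,\cC)$ with $e_0\in\BB$ is $\rho$-blind, so $\|e_T\|\le\gamma(\rho)\rho^T$ and $\varrho_o\le\rho$. For a hidden sequence of $(\cA^\top,\{B^\top\})$, put $\lambda_j=e_{T-j}$ for $j\le T$ and $\lambda_j=0$ afterwards. Then $\sigma_\rho(\lambda)=\rho^T\|e_0\|$, so $\|e_T\|\le\Gamma(\rho)\rho^T\|e_0\|$ and $\varrho_c\le\rho$.
\end{proof}

The design uses two rates $0<\theta<\rho\le1$ and has three steps.
\begin{enumerate}[(i)]
\item We construct framers and a point $c_k$ between them whose \emph{innovations}
\begin{equation}\label{eq:innov}
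\omega_0\triangleq c_0-x^r_0,\qquad\omega_{k+1}\triangleq c_{k+1}-f_k(c_k)-Bu_k
\end{equation}
lie in a multiple of the blind set.
\item We construct a control law that removes each innovation at almost exactly its steering cost.
\item We combine the two bounds and compare the result with a lower bound for all causal controllers.
\end{enumerate}

\subsection{Interval Framers}\label{sec:framers}

Fix a window $N\ge1$. Put $\cS_0=[\underline x_0,\overline x_0]=x^r_0+\delta_0\BB$ and $c_0=x^r_0$. For $k\ge1$, let $k_0=\max\{0,k-N\}$. A sequence $\hat x_{k_0},\dots,\hat x_k$ is \emph{consistent} if, for $k_0\le t<k$, we have $\hat x_t\in[\underline x_t,\overline x_t]$ and both equations of \eqref{eq:system} hold with the recorded $u_t,y_t$ and some noise in $\delta_t\BB$. Let $\cS_k$ be the set of endpoints of consistent sequences. Let $[\underline x_k,\overline x_k]$ be its interval hull, and let $c_k$ be any point of $\cS_k$.

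\begin{prop}\label{prop:framer}
Let Assumptions \ref{ass:jac} and \ref{ass:noise} hold, and let $\gamma(\theta)(\theta/\rho)^N\le1$. Then, for every input and all $k$,
\[
x_k\in\cS_k,\qquad\operatorname{diam}\cS_k\le2\gamma(\theta)\delta_k,\qquad\Phi_\theta(\omega_k)\le2\gamma(\theta)\delta_k .
\]
\end{prop}
\begin{proof}
We use induction on $k$. The case $k=0$ follows from $\BB\subseteq\cE_\theta$ and $\omega_0=0$. For $k\ge1$ the true trajectory is consistent, so $x_k\in\cS_k$.

Call a sequence \emph{nearly consistent} if it meets every requirement except possibly the output equation at $t=k-1$. Divide the difference of two such sequences by $h=2\delta_k\theta^{k_0-k}$. We claim that the result, indexed from $k_0$, is $\theta$-blind. The two inclusions follow from Assumption \ref{ass:jac}, because the noise differences are bounded by
\[
2\delta_t\le2\delta_k\rho^{t-k}\le h\theta^{t-k_0}.
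\]
If $k_0=0$, the initial difference has $\infty$-norm at most $2\delta_0\le h$. Otherwise, by induction, it has $\infty$-norm at most $2\gamma(\theta)\delta_{k-N}\le2\gamma(\theta)\rho^{-N}\delta_k\le h$. This proves the claim. Hence the endpoints differ by an element of $2\delta_k\cE_\theta$, which gives the diameter bound.

Finally, take the sequence that produced $c_{k-1}$, restrict it to $t\ge k_0$, and extend it by one step with zero noise. It is nearly consistent and ends at $c_k-\omega_k$. So $\omega_k\in2\delta_k\cE_\theta$.
\end{proof}

\subsection{Closed-Loop System and Separation Principle}

In this subsection $c_k$ is any signal available at time $k$. Choose $\epsilon\in(0,\frac12]$ and a finite $G\ge\Gamma(\theta)$, and set
\begin{equation}\label{eq:param}
\begin{gathered}
N=\Big\lceil\frac{\ln(4G\ell/(\epsilon\theta))}{\ln(\rho/\theta)}\Big\rceil,\qquad q=\frac{\epsilon(\rho-\theta)}{2G(\ell+1)},\qquad K=\frac{NG^2}{\epsilon},\\
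\tau=\frac{\epsilon}{KN(1+\ell/\theta)^2},\qquad M=\Big\lceil\frac{2G^2}{\tau}\ln\frac1q\Big\rceil .
\end{gathered}
\end{equation}
The controller keeps a \emph{plan} $z=(z_t)$, where $z_t=(\xi_t,\upsilon_t)\in\R^{n+m}$ is the intended deviation from the reference at time $t$. Its \emph{defects} are
\[
R_t(z)\triangleq\xi_t-F_{t-1}(\xi_{t-1})-B\upsilon_{t-1},\qquad F_t(e)\triangleq f_t(x^r_t+e)-f_t(x^r_t).
\]
We write $z^k$ for the plan after the update at time $k$, with $z^{-1}=0$. Its entries vanish for $t\ge k+N$, and past entries are not reused, so $N$ entries are stored.

\medskip\noindent\textbf{Algorithm 1} (update at time $k$).
\begin{enumerate}
\item Put $z=z^{k-1}$ and $a_k=c_k-x^r_k-\xi^{k-1}_k$. If $a_k=0$, go to step 4.
\item With $\hat a=a_k/\|a_k\|$, put $\Pi_0=\hat a\hat a^\top+K(I-\hat a\hat a^\top)$ and $\Pi_j=K\theta^{-2j}I$ for $1\le j<N$.
\item Repeat the following $M$ times. Compute the residuals
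\[
r_0=\xi_k-(c_k-x^r_k),\qquad r_j=R_{k+j}(z)-R_{k+j}(z^{k-1})\quad(1\le j<N).
\]
Put $\lambda_j=\Pi_jr_j$ for $j<N$ and $\lambda_j=0$ otherwise. Evaluate \eqref{eq:s} and update
\[
z_{k+j}\leftarrow z_{k+j}-\tau\,\sigma_\theta(\lambda)\,\theta^j\frac{s_j}{\|s_j\|}\qquad(0\le j<N),\qquad\text{with }0/0=0.
\]
\item Put $z^k=z$ and apply $u_k=u^r_k+\upsilon^k_k$.
\end{enumerate}

An update takes $O(MN)$ evaluations of the state maps and $O(MNn(n+m))$ further operations. The number $MN$ is polynomial in $G$, $\ell/\theta$, $1/\epsilon$ and $1/(\rho-\theta)$. The weights penalize every residual direction heavily except that of the initial mismatch. As the next lemma shows, this makes the iteration attain $\Phi_\theta$ without computing it.

\begin{lem}\label{lem:update}
Let Assumption \ref{ass:jac} hold and put $p_k\triangleq\Phi_\theta(a_k)$. At the end of the update, for $0\le j<N$,
\[
\|z^k_{k+j}-z^{k-1}_{k+j}\|\le\frac{\theta^jp_k}{1-\epsilon},\qquad\|r_j\|\le q\theta^jp_k .
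\]
\end{lem}
\begin{proof}
The case $a_k=0$ is trivial. Otherwise let $\|r\|_\Pi^2=\sum_jr_j^\top\Pi_jr_j$, so that initially $\|r\|_\Pi=\|a_k\|$. Consider one iteration, and write $\sigma=\sigma_\theta(\lambda)$ and $\varphi=\Phi_\theta(\hat a)\in[1,G]$. By \eqref{eq:basic}, $|\hat a^\top\lambda_0|\le\varphi\sigma$ and $\theta^j\|\lambda_j\|\le G\sigma$. Hence
\begin{equation}\label{eq:lower}
\|r\|_\Pi^2=\sum_{j<N}\lambda_j^\top\Pi_j^{-1}\lambda_j\le(\hat a^\top\lambda_0)^2+\frac1K\sum_{j<N}\theta^{2j}\|\lambda_j\|^2\le(1+\epsilon)\varphi^2\sigma^2 .
\end{equation}
Let $d_j=(d^x_j,d^u_j)=\theta^js_j/\|s_j\|$. By Assumption \ref{ass:jac}, there are $J_j\in\cA$ such that the new residual is exactly $r^+=r-\tau\sigma h$, where
\[
h_0=d^x_0,\qquad h_j=d^x_j-J_{j-1}d^x_{j-1}-Bd^u_{j-1}\quad(1\le j<N).
\]
Since $\|h_j\|\le\theta^j(1+\ell/\theta)$, we have $\tau\|h\|_\Pi^2\le\epsilon$. Whatever the matrices $J_j$ are, $\lambda_N=0$ and \eqref{eq:proj} give
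\[
\sum_{j<N}\lambda_j^\top h_j=\sum_{j<N}(\lambda_j-J_j^\top\lambda_{j+1},\,-B^\top\lambda_{j+1})^\top d_j\ge\sigma .
\]
Expanding the square yields
\begin{equation}\label{eq:decrease}
\|r^+\|_\Pi^2\le\|r\|_\Pi^2-(2-\epsilon)\tau\sigma^2 .
\end{equation}
By \eqref{eq:lower} and $2-\epsilon\ge1+\epsilon$, the right side is at most $(1-\tau/G^2)\|r\|_\Pi^2$. After $M$ iterations, $\|r\|_\Pi\le q\|a_k\|\le qp_k$. The residual bound follows from $\Pi_j\succeq\theta^{-2j}I$.

Next, combine \eqref{eq:lower} and \eqref{eq:decrease} with $\|r\|_\Pi^2-\|r^+\|_\Pi^2\le2\|r\|_\Pi(\|r\|_\Pi-\|r^+\|_\Pi)$ to obtain
\[
\tau\sigma\le\frac{\sqrt{1+\epsilon}}{1-\epsilon/2}\,\varphi\,(\|r\|_\Pi-\|r^+\|_\Pi)\le\frac{\varphi}{1-\epsilon}(\|r\|_\Pi-\|r^+\|_\Pi).
\]
So the numbers $\tau\sigma$ sum over all iterations to at most $\varphi\|a_k\|/(1-\epsilon)=p_k/(1-\epsilon)$. Each iteration moves $z_{k+j}$ by at most $\theta^j\tau\sigma$, which proves the first bound.
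\end{proof}

We can now show that the observer affects the closed loop only through the steering cost of its innovations.

\begin{lem}[Separation Principle]\label{lem:sep}
Under Assumption \ref{ass:jac}, Algorithm 1 guarantees, for any signal $c_k$,
\begin{equation}\label{eq:sum}
\|(c_k-x^r_k,\,u_k-u^r_k)\|\le\frac1{(1-\epsilon)^3}\sum_{i\le k}\rho^{k-i}\Phi_\theta(\omega_i).
\end{equation}
If $\Phi_\theta(\omega_i)\le h\delta_i$ for all $i$, with a constant $h$ and a $\rho$-envelope $\delta$, then also
\begin{equation}\label{eq:peak}
\|(c_k-x^r_k,\,u_k-u^r_k)\|\le\frac{h\delta_k}{(1-\epsilon)^3(1-\theta/\rho)} .
\end{equation}
Each stored entry of $z^k$ obeys the same bounds.
\end{lem}
\begin{proof}
Summing Lemma \ref{lem:update} over the updates gives $\|z^k_t\|\le(1-\epsilon)^{-1}\sum_{i\le k}\theta^{t-i}p_i$ for $t\ge k$. Also $\|c_k-x^r_k-\xi^k_k\|\le qp_k$, with $q\le\epsilon$. Thus
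\begin{equation}\label{eq:viap}
\|(c_k-x^r_k,\,u_k-u^r_k)\|\le(1-\epsilon)^{-2}\sum_{i\le k}\theta^{k-i}p_i .
\end{equation}
It remains to bound $p_k$. We have $a_0=\omega_0$ and, by \eqref{eq:innov},
\[
a_{k+1}=\omega_{k+1}+\big[F_k(c_k-x^r_k)-F_k(\xi^k_k)\big]-R_{k+1}(z^k).
\]
The bracket has norm at most $\ell qp_k$. The plan $z^{-1}$ has no defects. By Lemma \ref{lem:update}, the update at time $i$ changes $R_{i+j}$ by at most $q\theta^jp_i$ for $1\le j<N$. It changes $R_{i+N}$ only through $z_{i+N-1}$, hence by at most $2\ell\theta^{N-1}p_i$, and it leaves later defects unchanged. Using $\Phi_\theta\le G\|\cdot\|$ and setting $p_i=0$ for $i<0$, we get
\begin{equation}\label{eq:renewal}
p_k\le\Phi_\theta(\omega_k)+\sum_{j=1}^Nb_jp_{k-j},
\end{equation}
where $b_j\ge0$ and, by \eqref{eq:param},
\[
\sum_{j=1}^Nb_j\rho^{-j}\le Gq\Big(\frac\ell\rho+\frac\theta{\rho-\theta}\Big)+\frac{2G\ell}\theta\Big(\frac\theta\rho\Big)^N\le\frac\epsilon2+\frac\epsilon2 .
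\]
Multiplying \eqref{eq:renewal} by $\rho^{-k}$ and summing gives $(1-\epsilon)\sum_{i\le k}\rho^{-i}p_i\le\sum_{i\le k}\rho^{-i}\Phi_\theta(\omega_i)$. With \eqref{eq:viap}, this proves \eqref{eq:sum}. For \eqref{eq:peak}, use $\delta_{k-j}\le\rho^{-j}\delta_k$. Induction in \eqref{eq:renewal} gives $p_k\le h\delta_k/(1-\epsilon)$, and \eqref{eq:viap} is then bounded by a geometric series with ratio $\theta/\rho$.
\end{proof}

\subsection{Control Design}

Our lower bounds use linear time-varying plants. The following lemma transfers them to time-invariant nonlinear plants.

\begin{lem}\label{lem:emulate}
Suppose that $\cA$ contains a nonsingular matrix and that $(J,B)$ is stabilizable for all $J\in\cA$. Let $J_k\in\cA$ and $H_k\in\cC$ for $0\le k\le T$. Then there are a smooth time-invariant plant $(f,g)$ in the class and a reference such that, for each $k\le T$, the Jacobians of $f$ and $g$ equal $J_k$ and $H_k$ on a ball around $x^r_k$.
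\end{lem}
\begin{proof}
The determinant is a nonzero polynomial on $\cA$, so the relative interior of $\cA$ contains a nonsingular $A_0$. Consider $x_{k+1}=A_0x_k+Bu_k+b$. For a coordinate vector $\iota$ and $p\ge1$, the quantity $\iota^\top(x_{k+p}-x_k)$ is linear in $(x_0,b,u)$.

Suppose that it vanishes identically. Its dependence on $u_k,\dots,u_{k+p-1}$ gives $\iota^\top A_0^jB=0$ for $j<p$. Its dependence on $b$ gives $\iota^\top(I+\dots+A_0^{p-1})A_0^k=0$, and hence $\iota^\top A_0^p=\iota^\top$. The rows $\iota^\top A_0^j$ then span a nonzero invariant subspace that annihilates $B$ and on which $A_0^p$ is the identity. This contradicts stabilizability. So a generic choice of $(x_0,b,u)$ gives a trajectory $x^r$ in which each coordinate takes distinct values at times $0,\dots,T$.

For any $\eta>0$ there is a smooth scalar function $\chi$, supported arbitrarily close to $0$, with $\chi(t)=t$ near $0$ and $-\eta\le\chi'\le1$. Define the components of $f$ by
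\[
f(x)_i=(A_0x+b)_i+\sum_{k\le T}\sum_{j\le n}(J_k-A_0)_{ij}\,\chi\big(x_j-(x^r_k)_j\big).
\]
For a small support, $f(x^r_k)=A_0x^r_k+b$, and the Jacobian near $x^r_k$ is $J_k$. Everywhere, entry $(i,j)$ of the Jacobian is $(A_0)_{ij}+t(J_k-A_0)_{ij}$ for some $k$ and some $t\in[-\eta,1]$. This lies within the bounds for small $\eta$. Construct $g$ in the same way from $Cx$, and continue the reference with zero input after time $T$.
\end{proof}

\begin{thm}\label{thm:main}
Consider the class of Assumption \ref{ass:jac} under Assumption \ref{ass:noise}, with $\rho\in(0,1]$.
\begin{enumerate}[(i)]
\item $\mu^*(\rho)\ge\gamma(\rho)$. This remains true if only linear time-varying plants with zero reference are admitted. If $\rho<1$ and $\cA$ contains a nonsingular matrix, it also remains true if only smooth time-invariant plants, with arbitrary references, are admitted.
\item Let $0<\theta<\rho$, $\gamma(\theta)\le G<\infty$ and $\epsilon=\theta/(6\rho)$. For every plant in the class and every reference, the framers of Section \ref{sec:framers} and Algorithm 1, with the parameters \eqref{eq:param}, attain at rate $\rho$ the level
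\begin{equation}\label{eq:main}
\mu=\frac{4\gamma(\theta)}{1-\theta/\rho}\le\frac{4}{1-\theta/\rho}\,\mu^*(\theta).
\end{equation}
Moreover, $\|\overline x_k-x^r_k\|_\infty\le\mu\delta_k$ and $\|\underline x_k-x^r_k\|_\infty\le\mu\delta_k$.
\item $\mu^*(\rho)$ is finite if $\rho>\max\{\varrho_c,\varrho_o\}$ and infinite if $\rho<\max\{\varrho_c,\varrho_o\}$. In particular, a finite level is attainable at some rate below one if and only if $\varrho_c<1$ and $\varrho_o<1$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $\mu$ be attainable. Take a $\rho$-blind sequence $e_0,\dots,e_T$, and write
\[
e_{t+1}=J_te_t+Ww_t\quad(t<T),\qquad H_te_t+Vv_t=0\quad(t<T-1),
\]
with $J_t\in\cA$, $H_t\in\cC$ and $w_t,v_t\in\rho^t\BB$. Set all later noise to zero. Take any costate $\lambda$, let $J_T,J_{T+1},\dots$ be minimizers for it, and choose the remaining $H_t\in\cC$ arbitrarily.

Consider the plant $f_t(x)=J_tx$, $g_t(x)=H_tx$ with zero reference and $\delta_t=\delta_0\rho^t$. Run a controller satisfying \eqref{eq:level} twice, with initial deviations $\pm\delta_0e_0$ and noise $\pm\delta_0(w_t,v_t)$. By induction and causality, the two runs have equal outputs for $t\le T-2$ and equal inputs for $t\le T-1$. Let $\tilde\zeta_t$ be half their difference. Its state part at time $T$ is $\delta_0e_T$. From then on it obeys the noise-free dynamics, and $\|\tilde\zeta_t\|\le\mu\delta_0\rho^t$. By \eqref{eq:pair},
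\[
\delta_0\lambda_0^\top e_T=\sum_{j\ge0}s_j^\top\tilde\zeta_{T+j}\le\mu\delta_0\rho^T\sigma_\rho(\lambda).
\]
Thus $\Phi_\rho(\rho^{-T}e_T)\le\mu$, and so $\gamma(\rho)\le\mu$.

Now suppose that $\mu$ is attainable only for smooth time-invariant plants, with $\rho<1$. These include the linear ones, so every $(J,B)$ with $J\in\cA$ is stabilizable. The argument above involves finitely many times, and Lemma \ref{lem:emulate} realizes the corresponding matrices along a reference. For small $\delta_0$, \eqref{eq:level} keeps both runs in the balls on which $f$ and $g$ are affine. Their difference obeys the same linear equations, and the argument applies unchanged.

(ii) We have $G\ge\Gamma(\theta)$ by Proposition \ref{prop:finite}, and $\gamma(\theta)(\theta/\rho)^N\le1$ by \eqref{eq:param}. So Proposition \ref{prop:framer} applies, and \eqref{eq:peak} holds with $h=2\gamma(\theta)$. Put $\kappa=\theta/\rho$, and note that $(1-\epsilon)^3\ge1-\kappa/2\ge1/(1+\kappa)$. For every $x\in\cS_k$,
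\[
\|(x-x^r_k,\,u_k-u^r_k)\|\le\|x-c_k\|+\frac{1+\kappa}{1-\kappa}\,2\gamma(\theta)\delta_k\le\frac{4\gamma(\theta)}{1-\kappa}\,\delta_k .
\]
This covers the true state and each coordinate of the interval hull. The inequality in \eqref{eq:main} is part (i) at rate $\theta$.

(iii) Combine Proposition \ref{prop:finite} with (i), and with (ii) for some $\theta\in(\varrho_*,\rho)$.
\end{proof}

Overestimating $G$ increases the computation but not the level. The growth of $\mu/\gamma(\theta)$ as $\rho\downarrow\theta$ cannot be avoided. Indeed, the scalar plant $x_{k+1}=\theta x_k+w_k$, $y_k=x_k$ has $\gamma(\theta)=2/\theta$ and $\mu^*(\rho)\ge1/(\rho-\theta)$.

To compare performance at equal rates, we rescale costates. Let $\kappa=\theta/\rho$ and $\tilde\lambda_j=\kappa^j\lambda_j$. Inserting minimizers for $\lambda$ into
$\tilde\lambda_j-J^\top\tilde\lambda_{j+1}=\kappa^{j+1}(\lambda_j-J^\top\lambda_{j+1})+(1-\kappa)\kappa^j\lambda_j$
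gives
\begin{equation}\label{eq:rescale}
\sigma_\rho(\tilde\lambda)\le\sigma_\theta(\lambda)+(1-\kappa)\sum_{j\ge0}\theta^j\|\lambda_j\| .
\end{equation}

\begin{cor}\label{cor:same}
Suppose that $W\BB\supseteq\BB$, for instance $W=I$, and that $\mu^*(\rho)<\infty$ for some $\rho\in(0,1]$. Then the design of Theorem \ref{thm:main}(ii) with $\theta=\rho\,(1-1/(2\mu^*(\rho)))$ attains at rate $\rho$ a level of at most $32\mu^*(\rho)^2$.
\end{cor}
\begin{proof}
Write $\mu=\mu^*(\rho)\ge\gamma(\rho)\ge1$, so that $1-\kappa=1/(2\mu)$. By \eqref{eq:main}, it suffices to show $\gamma(\theta)\le4\mu$.

Given a costate, take the linear plant formed by its minimizers and $\delta_j=\rho^j$. The choices $x_0=\lambda_0/\|\lambda_0\|$ and $Ww_{j-1}=\rho^j\lambda_j/\|\lambda_j\|$, with $0/0=0$, are admissible. So \eqref{eq:pair} gives $\sum_j\rho^j\|\lambda_j\|\le\mu\sigma_\rho(\lambda)$ for every costate. Applied to $\tilde\lambda$, this bounds the last term of \eqref{eq:rescale} by $\frac12\sigma_\rho(\tilde\lambda)$. Hence $\sigma_\rho(\tilde\lambda)\le2\sigma_\theta(\lambda)$, and $\Phi_\theta\le2\Phi_\rho$.

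Next let $e_0,\dots,e_T$ be $\theta$-blind. Put $\tilde e_t=\kappa^{-t}e_t$ and $h=\max_{t\le T}\Phi_\rho(\rho^{-t}\tilde e_t)<\infty$. Then
\[
\tilde e_{t+1}\in\cA\tilde e_t+\rho^tW\BB+(1-\kappa)\tilde e_{t+1}\subseteq\cA\tilde e_t+\big(1+(1-\kappa)h\big)\rho^tW\BB,
\]
and $0\in\cC\tilde e_t+\rho^tV\BB$ for $t<T-1$. So every initial segment of $\tilde e/(1+(1-\kappa)h)$ is $\rho$-blind. This gives $h\le\mu(1+(1-\kappa)h)=\mu+h/2$. Therefore $\Phi_\theta(\theta^{-T}e_T)\le2h\le4\mu$.
\end{proof}

We now turn to the setting of \cite[Theorem 1]{source}, where the observer is given. Here the controller solves no optimization problem other than by the explicit iteration of Algorithm 1.

\begin{thm}\label{thm:given}
Let Assumption \ref{ass:jac} hold, and let $\varrho_c<\rho<1$.
\begin{enumerate}[(i)]
\item Let $c_k$ be the midpoint of any interval observer, and run Algorithm 1 with $\theta\in(\varrho_c,\rho)$. Then
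\[
\|\zeta_k\|\le\|\varepsilon_k\|+8G\Big(\rho^k\|c_0-x^r_0\|+\sum_{i<k}\rho^{k-1-i}\big(\|\varepsilon_{i+1}\|+\ell\|\varepsilon_i\|+\|Ww_i\|\big)\Big).
\]
The closed loop of plant, framers and plan is ISS about the reference with respect to the noise bounds.
\item Suppose that $x_k$ is measured at time $k$, and put $c_k=x_k$. For every $\epsilon'>0$ there are parameters, common to the whole class, for which Algorithm 1 gives
\[
\|\zeta_k\|\le(1+\epsilon')\Big(\rho^k\Phi_\rho(x_0-x^r_0)+\sum_{i<k}\rho^{k-1-i}\Phi_\rho(Ww_i)\Big).
\]
The function $\Phi_\rho$ cannot be lowered at any point. That is, if $h<\Phi_\rho(e)$, then for some linear time-varying plant in the class, with $x_0=e$ and zero noise and reference, no input gives $\|\zeta_k\|\le h\rho^k$ for all $k$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) A finite $G$ exists by Proposition \ref{prop:finite}. We have
\[
\omega_{i+1}=(c_{i+1}-x_{i+1})+f_i(x_i)-f_i(c_i)+Ww_i,\qquad\|c_i-x_i\|\le\|\varepsilon_i\|.
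\]
The estimate follows from \eqref{eq:sum}, since $(1-\epsilon)^{-3}\le8$. The framers are within $\|\varepsilon_k\|$ of $c_k$, and Lemma \ref{lem:sep} bounds the plan. As $\varepsilon_k$ is ISS and $\rho<1$, so is the closed loop.

(ii) Fix $\theta_0\in(\varrho_c,\rho)$ and let $\theta\in(\theta_0,\rho)$. The last inequality of \eqref{eq:basic} at rate $\theta_0$ gives $\sum_j\theta^j\|\lambda_j\|\le\Gamma(\theta_0)\sigma_\theta(\lambda)/(1-\theta_0/\theta)$. By \eqref{eq:rescale},
\[
\Phi_\theta\le\Big(1+\frac{(1-\theta/\rho)\,\Gamma(\theta_0)}{1-\theta_0/\theta}\Big)\Phi_\rho .
\]
Now use \eqref{eq:sum} with $\omega_{i+1}=Ww_i$, $\theta$ close to $\rho$ and $\epsilon$ small. For the converse, choose $\lambda$ with $\sigma_\rho(\lambda)\le1$ and $\lambda_0^\top e>h$. On the plant formed by its minimizers, \eqref{eq:pair} gives $\sup_k\rho^{-k}\|\zeta_k\|\ge\lambda_0^\top e$ for every input.
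\end{proof}

\begin{rem}[Offline Certificates]
A hidden radius is below $\theta$ exactly when $\alpha_T<\theta^T$ for some $T$. By Proposition \ref{prop:op}, $\alpha_T$ is obtained from finitely many linear programs by enumerating the signs of $e_0,\dots,e_{T-1}$. Their number is exponential in $nT$.

A sufficient condition of polynomial size for $\Gamma(\theta)\le G$ is the following SDP. Find $Q\succeq G^{-2}I$ and diagonal matrices $X_j\succeq0$, $Y_j\succeq\Delta_fX_j\Delta_f^\top$ such that, as quadratic forms in $(\lambda_0,\dots,\lambda_T,\nu_0,\dots,\nu_{T-1})$,
\[
\lambda_0^\top Q\lambda_0\le\theta^{2T}\lambda_T^\top Q\lambda_T+\sum_{j<T}\Big(\theta^{2j}\|(\lambda_j-A^\top\lambda_{j+1}-\nu_j,\,B^\top\lambda_{j+1})\|^2+\nu_j^\top X_j\nu_j-\lambda_{j+1}^\top Y_j\lambda_{j+1}\Big).
\]
To see this, take $\nu_j=(J_j-A)^\top\lambda_{j+1}$ with minimizers $J_j$. Then $|\nu_j|\le\Delta_f^\top|\lambda_{j+1}|$, so $\nu_j^\top X_j\nu_j\le\lambda_{j+1}^\top Y_j\lambda_{j+1}$. Iterating over blocks gives $G^{-2}\|\lambda_0\|^2\le\sum_j\theta^{2j}\|s_j\|^2\le\sigma_\theta(\lambda)^2$.
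\end{rem}

\begin{rem}[Range of the Earlier SDPs]\label{rem:sdp}
In this remark only, $\alpha,\gamma,\epsilon,Q,\Gamma$ are the symbols of \cite[Theorem 1]{source}. There $\gamma=\|F_\phi\|_\infty\ge2\|\Delta_f\|_\infty$ and $\epsilon=1/(\alpha\gamma^2)-1$. As printed, that SDP and the one in \cite[Theorem 1]{dynamic} are feasible only if $\gamma<1/(4\sqrt2)$.

Indeed, take a unit eigenvector $v$ of $Q$ with eigenvalue $q$, and put $t=v^\top\Gamma v$. The last constraint gives $t\ge q^2$. Compress block rows and columns $1,2,4$ of the first constraint to $v$. This gives $2\epsilon t>q$ and, by a Schur complement,
\[
q-t>\frac{q^2}\alpha+\frac1{2\epsilon t-q}\ge\frac{q^2}\alpha+\frac{\alpha\gamma^2}{2t}\ge\frac{\sqrt2\,q\gamma}{\sqrt t}.
\]
Hence $\sqrt2\gamma<\sqrt t(1-\sqrt t)\le1/4$. Theorems \ref{thm:main} and \ref{thm:given} place no such cap on $\Delta_f$.
\end{rem}

\section{Illustrative Example}

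The following example can be solved by hand. Consider \eqref{eq:system} with $W=I_3$, $V=1$, $D=0$ and
\[
f(x)=\begin{bmatrix}\phi_1(x_2)+x_3\\x_1+\phi_2(x_3)\\0\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad g(x)=\phi_3(x_1),
\]
where subscripts denote coordinates. Let $\phi_i(0)=0$, $|\phi_1'|\le\beta_1$, $|\phi_2'|\le\beta_2$ and $1\le\phi_3'\le\beta_3$, with $0<\beta_2<1$. The matrices in $\cA$ are
\[
J=\begin{bmatrix}0&\vartheta_1&1\\1&0&\vartheta_2\\0&0&0\end{bmatrix},\qquad|\vartheta_1|\le\beta_1,\quad|\vartheta_2|\le\beta_2 .
\]

\emph{Estimation radius.} In a hidden sequence of $(\cA,\cC)$ with $T=3$, the first coordinate vanishes for $t\le2$ and the third vanishes for $t\ge1$. The second then vanishes at $t=2$. So $\alpha_3=0$ and $\varrho_o=0$.

\emph{Control radius.} A hidden sequence of $(\cA^\top,\{B^\top\})$ with $T=3$ has zero third coordinate for $t\le2$. If it starts at $(p,q,0)$, its next term is $(q,\vartheta_1p,p+\vartheta_2q)$, so $|p|\le\beta_2|q|$. The same condition one step later gives $|q|\le\beta_2\beta_1|p|\le\beta_1\beta_2^2|q|$. Thus $\varrho_c=0$ whenever
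\begin{equation}\label{eq:example}
\beta_1<1/\beta_2^2 .
\end{equation}
Theorem \ref{thm:main} then gives a finite level at every rate $\rho\in(0,1]$, for any $\beta_3$. Condition \eqref{eq:example} is necessary even for stabilizing the origin of the linear time-invariant plants in the class. If it fails, the choice $\vartheta_1=\beta_2^{-2}$, $\vartheta_2=\beta_2$ has the left eigenvector $(-\beta_2,1,0)$, which annihilates $B$ and has eigenvalue $-1/\beta_2$.

\emph{Comparison.} By Remark \ref{rem:sdp}, the SDPs of \cite{source,dynamic} require $\beta_1<0.089$. A better Lyapunov function cannot close the gap to \eqref{eq:example} for any law that is guaranteed on the whole class but uses only present and past states and maps. Such laws include robust and gain-scheduled designs for arbitrary parameter variation. To see this, take $\vartheta_2=0$ and no noise, so that
\[
x_{1,k+2}=\vartheta_{1,k+1}\,x_{1,k}+u_k .
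\]
Since $u_k$ does not depend on $\vartheta_{1,k+1}$, one of the choices $\vartheta_{1,k+1}=\pm\beta_1$ gives $|x_{1,k+2}|\ge\beta_1|x_{1,k}|$. Every such law therefore needs $\beta_1<1$. For $\beta_2=0.1$, our design allows all $\beta_1<100$, and the ratio is unbounded as $\beta_2\to0$. The gain comes from evaluating the known map along the plan, which requires no additional information when the plant is time-invariant.

\section{Conclusion and Future Work}

Output feedback control was studied for known DT plants with global Jacobian bounds, nonlinear observations and bounded noise. A single coupling constant was shown to bound the worst-case level of every causal controller from below. At any slower rate, the same constant bounds the level of an interval observer-based design from above, up to a dimension-free factor. This determined the threshold for achievable decay rates, and the optimal fading-sum gain was found when the state is measured.

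The exact value of $\mu^*(\rho)$ under output feedback was not determined, and no polynomial complexity bound was given for the framers of Section \ref{sec:framers} or for the exact radius tests. These questions, together with state and input constraints, are left for future work.

\begin{thebibliography}{99}\small
\bibitem{efimov} D.~Efimov, T.~Ra\"issi, and A.~Zolghadri. Control of nonlinear and LPV systems: Interval observer-based framework. \emph{IEEE Trans. Automatic Control}, 58(3), 2013.
\bibitem{hinf} M.~Khajenejad and S.~Z. Yong. $\mathcal H_\infty$-optimal interval observer synthesis for uncertain nonlinear dynamical systems via mixed-monotone decompositions. \emph{IEEE Control Systems Letters}, 6, 2022.
\bibitem{source} M.~Khajenejad. Optimal feedback stabilizing control of bounded Jacobian discrete-time systems via interval observers. arXiv:2410.09222, 2024.
\bibitem{dynamic} M.~Khajenejad. Optimal dynamic control of bounded Jacobian discrete-time systems via interval observers. arXiv:2504.21832, 2025.
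\bibitem{mpc} S.~Brown et al. Robust output-feedback MPC for nonlinear systems with applications to robotic exploration. arXiv:2504.09768, 2025.
\bibitem{ccm} I.~R. Manchester and J.-J.~E. Slotine. Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design. \emph{IEEE Trans. Automatic Control}, 62(6), 2017.
\bibitem{lpv} P.~J.~W. Koelewijn, R.~T\'oth, and S.~Weiland. Incremental dissipativity based control of discrete-time nonlinear systems via the LPV framework. arXiv:2110.00290, 2021.
\bibitem{gokhale} A.~Gokhale, A.~V. Proskurnikov, Y.~Kawano, and F.~Bullo. A nonlinear separation principle via contraction theory: Applications to neural networks, control, and learning. arXiv:2604.15238, 2026.
\bibitem{aspeel} A.~Aspeel, A.~Girard, and T.~Alves Lima. Exploiting over-approximation errors as preview information for nonlinear control. arXiv:2511.03577, 2025.
\bibitem{westenbroek} T.~Westenbroek, M.~Simchowitz, M.~I. Jordan, and S.~S. Sastry. On the stability of nonlinear receding horizon control: A geometric perspective. arXiv:2103.15010, 2021.
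\bibitem{shamma} J.~S. Shamma and K.-Y. Tu. Set-valued observers and optimal disturbance rejection. \emph{IEEE Trans. Automatic Control}, 44(2), 1999.
\bibitem{lee} J.-W. Lee and P.~P. Khargonekar. Detectability and stabilizability of discrete-time switched linear systems. \emph{IEEE Trans. Automatic Control}, 54(3), 2009.
\bibitem{essick} R.~Essick, J.-W. Lee, and G.~E. Dullerud. Control of linear switched systems with receding horizon modal information. \emph{IEEE Trans. Automatic Control}, 59(9), 2014.
\bibitem{davison} E.~J. Davison and E.~G. Kunze. Some sufficient conditions for the global and local controllability of nonlinear time-varying systems. \emph{SIAM J. Control}, 8, 1970.
\bibitem{milanese} M.~Milanese and A.~Vicino. Optimal estimation theory for dynamic systems with set membership uncertainty: An overview. \emph{Automatica}, 27(6), 1991.
\bibitem{kohler} J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower. Robust output feedback model predictive control using online estimation bounds. arXiv:2105.03427, 2021.
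\bibitem{ho} D.~Ho. A system level approach to discrete-time nonlinear systems. In \emph{American Control Conference}, 2020.
\bibitem{bock} H.~G. Bock and K.~J. Plitt. A multiple shooting algorithm for direct solution of optimal control problems. In \emph{IFAC World Congress}, 1984.
\bibitem{goldstein} A.~A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Mathematical Programming}, 13, 1977.
\bibitem{dgkf} J.~C. Doyle, K.~Glover, P.~P. Khargonekar, and B.~A. Francis. State-space solutions to standard $\mathcal H_2$ and $\mathcal H_\infty$ control problems. \emph{IEEE Trans. Automatic Control}, 34(8), 1989.
\bibitem{oettli} W.~Oettli and W.~Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. \emph{Numerische Mathematik}, 6, 1964.
\end{thebibliography}

\end{document}
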